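# On the description complexity of multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampled scenario tree is one way of recording the first-stage objective of a $T$-stage stochastic program with uniform error $\varepsilon$. We estimate the number of bits required by the best possible way. The program has $n$ variables per stage and Lipschitz cost-to-go functions bounded by $\sigma$. Its finitely supported distribution has relative entropy at most $\kappa$ with respect to a given stagewise independent one. For fixed $T$, small $\varepsilon/\sigma$, and $\kappa\sigma^2/\varepsilon^2$ between a constant and an exponential in $n$, the worst-case answer is $\kappa\sigma^2\varepsilon^{-2}n^{T-1}$, up to logarithmic factors. Thus, once dependence between stages is allowed, no representation lowers the exponent of $n$ in Shapiro's scenario count, even for convex problems with a known distribution. The exponent of $1/\varepsilon$ can be lowered from $2(T-1)$ to $2$. We also construct linear programs, with dependent data and stages of size $O(T^3)$, whose first-stage objectives cannot be approximated within a fixed error by any linear program of size subexponential in $T$.

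*Keywords:* Multistage stochastic programming; Scenario trees; Metric entropy; Lower bounds; Error-correcting codes

## 1. Introduction

The objective of a two-stage stochastic program has the form

$$f(x)=\mathbb E[F(x,\xi)],\qquad x\in\mathcal X\subset\mathbb R^n. \tag{1}$$

Suppose that $\mathcal X$ has diameter $D$, that $|F|\le\sigma$, and that $F(\cdot,\xi)$ is $L$-Lipschitz. Draw an independent sample whose size is a suitable multiple of

$$\frac{\sigma^2H}{\varepsilon^2},\qquad H:=n\log\frac{DL}{\varepsilon}. \tag{2}$$

With high probability, the sample average stays within $\varepsilon$ of $f$ on all of $\mathcal X$. This justifies the sample average approximation (SAA) method.

It is also a statement about compression: however complicated the distribution, someone who knows $F$ can rebuild $f$ from a short list of scenarios. One might hope to do much better by using exact knowledge of the distribution, or by storing something other than scenarios. The following example, in the spirit of sketching lower bounds such as [7], shows that the factor $\varepsilon^{-2}$ survives both changes. It will be a component of our main construction.

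**Example 1.** Let $M\ge2$ be a power of two. Let $\chi\in\{\pm1\}^M$ be a random vector with unbiased, four-wise independent coordinates and at most $M^4$ possible values. To obtain one, evaluate a random polynomial of degree at most three at all points of the field with $M$ elements, and apply a nontrivial additive character.

For $v\in\mathbb R^M$ we have $\mathbb E\langle v,\chi\rangle^2=\|v\|^2$ and $\mathbb E\langle v,\chi\rangle^4\le3\|v\|^4$. Hölder's inequality gives $\mathbb E|\langle v,\chi\rangle|\ge\|v\|/\sqrt3$. The left side is the support function of the compact convex set $\{\mathbb E[\beta(\chi)\chi]:|\beta|\le1\}$, which therefore contains the ball of radius $1/\sqrt3$. Hence, whenever $\eta>0$ and $3M\eta^2\le1$, each $w\in\{\pm1\}^M$ admits a function $\beta_w$ with

$$\mathbb E[\beta_w(\chi)\chi]=\eta w,\qquad \beta_w^2\le3M\eta^2\le 1. \tag{3}$$

Let $z$ be a random sign with conditional mean $\beta_w(\chi)$. Put $\xi=(\chi,z)$ and $F(x,\xi)=z\langle\chi,x\rangle$ on the unit simplex. Then $f(x)=\eta\langle w,x\rangle$. Taking $\eta=(3M)^{-1/2}$, we see that any approximation of $f$ with error below $(3M)^{-1/2}$ reveals all $M$ bits of $w$. A single scenario occupies only $4\log_2M+1$ bits.

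Shapiro [15] proved, for three stages with independent data, that conditional samples of size (2) suffice at every stage. For $T$ stages this leads to about

$$\left(\sigma^2H/\varepsilon^2\right)^{T-1} \tag{4}$$

scenarios. He pointed out that his analysis gives no lower bound on the complexity of multistage programming, and he left dependent data for further study. Reaiche [12] obtained a comparable lower bound for the SAA method itself, and Zhang and Sun [17] proved lower bounds for dual dynamic programming methods. For approximation of the data process by trees, see [10]. In the other direction, multilevel Monte Carlo methods reduce the power of $1/\varepsilon$ for nested expectations [14,16].

We ask how far (4) can be reduced if the tree may be replaced by *any* finitely encoded object, built with full knowledge of the distribution and unlimited computation. This covers optimized trees, lattices, collections of cuts, neural networks, and reformulations as linear or mixed-integer programs.

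We measure the departure from a given stagewise independent law by the relative entropy $\kappa$. If a scenario takes $b$ bits, then $\kappa=b$ covers every distribution. For bounded Lipschitz problems with finitely supported data, we show that the worst-case number $B$ of bits satisfies

$$c_T\,\frac{\kappa\sigma^2}{\varepsilon^2}\,n^{T-1}\ \le\ B\ \le\ C_T\,\frac{\kappa\sigma^2}{\varepsilon^2}\,H^{T-1}\log^{T-2}\frac\sigma\varepsilon, \tag{5}$$

in the parameter ranges of Theorems 2 and 3. The lower bound holds for convex problems with $DL=\sigma n$. Without convexity, its factor $n$ improves to $n\log(DL/\sigma)$. For stagewise independent laws, in contrast, $C_T\kappa\sigma^2H/\varepsilon^2$ bits suffice. Theorem 4 gives lower bounds for linear programs with small stages. We know of no earlier multistage lower bound of this kind for arbitrary representations.

Throughout, $c_T$ and $C_T$ are positive constants that depend only on $T$ and may change between occurrences. Logarithms are natural unless a base is shown, and $K(\mu\|\pi):=\sum_\omega\mu(\omega)\log(\mu(\omega)/\pi(\omega))$. We shall use Hoeffding's lemma: if $|Z|\le\varrho$, then

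$$\log\mathbb E\,e^{\theta Z}\le\theta\,\mathbb EZ+\theta^2\varrho^2/2,\qquad\theta\in\mathbb R. \tag{6}$$

## 2. Summaries of multistage stochastic programs

Let $T\ge2$, and let the data $\xi_t$, $t=2,\dots,T$, take values in finite sets $\Xi_t$ of arbitrary size. A *model* consists of:

- nonempty sets $X_1,\dots,X_T\subset\mathbb R^n$;
- nonempty feasible sets $\mathcal X_t(x,\xi)\subset X_t$, given for all $x\in X_{t-1}$ and $\xi\in\Xi_t$;
- bounded costs $F_t:X_t\times\Xi_t\to\mathbb R$;
- a reference law $P^0=P^0_2\otimes\dots\otimes P^0_T$.

Let $P$ be any law of $(\xi_2,\dots,\xi_T)$. We write $h=(\xi_2,\dots,\xi_{t-1})$ for a history and $h\xi$ for its extension by $\xi_t=\xi$. Only histories of positive probability are considered. Starting from $\mathcal Q_{T+1}=0$, define

$$Q_t(x,h\xi):=\inf_{x'\in\mathcal X_t(x,\xi)}\{F_t(x',\xi)+\mathcal Q_{t+1}(x',h\xi)\},$$

$$\mathcal Q_t(x,h):=\sum_\xi P(\xi\mid h)\,Q_t(x,h\xi).$$

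With $f_P:=\mathcal Q_2$ and a first-stage cost $F_1$, the problem to be solved is

$$\operatorname*{Min}_{x\in X_1}\ F_1(x)+f_P(x). \tag{7}$$

We impose the following conditions.

**(B1)** Every $X_t$ has diameter at most $D$.

**(B2)** $|Q_t|\le\sigma$ for $t=2,\dots,T$.

**(B3)** Every $Q_t(\cdot,h\xi)$ is $L$-Lipschitz on $X_{t-1}$.

**(B4)** $K(P\|P^0)\le\kappa$.

By (6), condition (B2) implies the moment generating function bounds of [15], conditionally on each history. Condition (B4) takes the place of independence. When $P^0$ is the product of the marginals of $P$, it bounds the total mutual information between the stages.

Fix a model and a class $\mathcal P$ of laws. An *$\varepsilon$-summary of length $B$* assigns a string of $B$ bits to each $P\in\mathcal P$, and a function on $X_1$ to each string, so that the function obtained from $P$ is uniformly within $\varepsilon$ of $f_P$. Both assignments are arbitrary and may depend on the model and on $\mathcal P$. The least possible $B$ is, up to rounding, the metric entropy of $\{f_P:P\in\mathcal P\}$.

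One may care only about decisions. An *$\varepsilon$-solution summary* is defined in the same way, except that the string must determine an $\varepsilon$-optimal solution of (7) for every linear $F_1$ with coefficients in $\{-1,0,1\}$. Some variation of $F_1$ is necessary, since otherwise one could store the solution. The uniform approximation proved in [15] serves all first-stage costs at once.

## 3. Upper estimates

We need a description of cost-to-go functions that behaves well under both averaging and minimization.

Let $S$ be a finite set. A *dictionary with $\ell$ levels* on $S$ consists of a probability distribution $\pi$ on a countable set $\Omega$, positive numbers $\varrho_0,\dots,\varrho_{\ell-1}$, and maps $g_j:\Omega\to\mathbb R^S$ with $\|g_j(\omega)\|_\infty\le\varrho_j$. A function $u\in\mathbb R^S$ is *represented with energy $\mathcal E$* if there are distributions $\mu_j$ on $\Omega$ such that

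$$u=\sum_j\mathbb E_{\mu_j}g_j,\qquad\sum_j\varrho_j^2K(\mu_j\|\pi)\le\mathcal E.$$

For an integer $m\ge0$, consider the alphabet $\mathcal A:=S\times\{\pm2^{-i}:0\le i\le m\}$ and the set $\mathcal A^*$ of finite words over it. The length of a word $\tau$ is $|\tau|$. Let $\tau_i$ be the word obtained by deleting all letters $(x,\alpha)$ with $|\alpha|<2^{-i}$. In particular, $\tau_m=\tau$.

**Theorem 1.** *For every dictionary with $\ell$ levels there is a map $\psi:\mathcal A^*\to\mathbb R^S$ with the following property. If $u$ is represented with finite energy $\mathcal E$, then some word $\tau$ satisfies*

$$\|u-\psi(\tau_i)\|_\infty\le2^{-i}\quad(0\le i\le m),\qquad\sum_{i=0}^m4^{-i}|\tau_i|\le3\ell\mathcal E. \tag{8}$$

The proof is in the Appendix. Recording the points at which a current guess is wrong is an idea used in [1], and the relative entropy potential is that of multiplicative weights methods such as [5]. The telescoping below is familiar from entropy estimates for convex hulls [2] and from multilevel Monte Carlo. What matters in (8) is that all accuracies share one budget.

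Assume (B1)–(B4), and scale the costs so that $\sigma=1$. Suppose that $\varepsilon\le1/2$, $DL\ge1$ and $\kappa\ge\varepsilon^2$. Put $\varepsilon':=\varepsilon/(2T)$, and let $m$ be the least integer with $2^{-m}\le\varepsilon'$.

Choose an $(\varepsilon'/L)$-net $S_t\subset X_t$ with at most $(1+2DL/\varepsilon')^n$ points, and let $[x]$ be a nearest net point to $x$. The alphabets $\mathcal A_t$ built on these nets satisfy

$$1\le\Lambda:=\max_t\log(|\mathcal A_t|/\varepsilon^2)\le C_TH.$$

For $v\in\mathbb R^{S_t}$ and $x\in S_{t-1}$, let $\Phi_{t,\xi}(v)(x)$ be the projection onto $[-1,1]$ of

$$\inf_{x'\in\mathcal X_t(x,\xi)}\{F_t(x',\xi)+v([x'])\}.$$

The operators $\Phi_{t,\xi}$ do not depend on $P$ and are nonexpansive in the supremum norm. Let $V_t^h$ be the restriction of $\mathcal Q_t(\cdot,h)$ to $S_{t-1}$. Conditions (B2) and (B3) give

$$\Big\|V_t^h-\sum_\xi P(\xi\mid h)\,\Phi_{t,\xi}(V_{t+1}^{h\xi})\Big\|_\infty\le\varepsilon'. \tag{9}$$

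Put $\kappa_t(h):=K(P(\cdot\mid h)\|P_t^0)$. By the chain rule for relative entropy, $\mathbb E\kappa_t(h)\le\kappa$.

We now construct, for $t=T,\dots,2$, a dictionary on $S_{t-1}$ with $\ell_t$ levels that does not depend on $P$. In it we represent, with energies $\mathcal E_t^h$, functions $U_t^h$ satisfying

$$\|U_t^h-V_t^h\|_\infty\le2(T-t)\varepsilon'. \tag{10}$$

For $t=T$ take one level, with $\pi=P_T^0$, $g_0(\xi)=\Phi_{T,\xi}(0)$ and $\varrho_0=1$. Then $U_T^h:=V_T^h$ is represented with energy $\kappa_T(h)$.

Let $t<T$. Apply Theorem 1 to the dictionary of stage $t+1$. This gives a map $\psi$ and, for each $U_{t+1}^{h\xi}$, a word $\tau^{h\xi}$. Define

$$U_t^h:=\sum_\xi P(\xi\mid h)\,\Phi_{t,\xi}(\psi(\tau^{h\xi})).$$

Inequality (10) follows from (8), (9) and the induction hypothesis.

The new dictionary has $\Omega=\Xi_t\times\mathcal A_t^*$ and $\pi=P_t^0\otimes\lambda$, where

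$$\lambda(\tau):=(1-\varepsilon^2)\left(\varepsilon^2/|\mathcal A_t|\right)^{|\tau|}.$$

This is a probability distribution, and $-\log\lambda(\tau)\le2\kappa+\Lambda|\tau|$. There are $\ell_t=m+1$ levels, with $\varrho_j=3\cdot2^{-j}$. Set $g_0(\xi,\tau):=\Phi_{t,\xi}(\psi(\tau_0))$. For $j\ge1$, let $g_j(\xi,\tau)$ be the coordinatewise projection onto $[-\varrho_j,\varrho_j]$ of

$$\Phi_{t,\xi}(\psi(\tau_j))-\Phi_{t,\xi}(\psi(\tau_{j-1})).$$

Let $\mu_j$ be the law of $(\xi,\tau_j^{h\xi})$ when $\xi\sim P(\cdot\mid h)$. By (8), the last projection has no effect on the support of $\mu_j$. Hence $\sum_j\mathbb E_{\mu_j}g_j$ telescopes to $U_t^h$. Moreover,

$$K(\mu_j\|\pi)\le\kappa_t(h)+2\kappa+\Lambda\sum_\xi P(\xi\mid h)\,|\tau_j^{h\xi}|.$$

Multiply by $\varrho_j^2$, sum over $j$, and average over $h$. Since $\sum_j\varrho_j^2\le12$, the second part of (8) shows that the mean energies $\mathcal E_t:=\mathbb E\,\mathcal E_t^h$ obey

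$$\mathcal E_T\le\kappa,\qquad\mathcal E_t\le36\kappa+27\Lambda\ell_{t+1}\mathcal E_{t+1}.$$

Because $\ell_T=1$, it follows that $\ell_2\mathcal E_2\le C_T\kappa[\Lambda(m+1)]^{T-2}$.

At $t=2$ the history is empty. A last application of Theorem 1 gives a word $\tau$ for $U_2$, of length at most $3\cdot4^m\ell_2\mathcal E_2$. The function $x\mapsto\psi(\tau)([x])$ is within $2(T-1)\varepsilon'\le\varepsilon$ of $f_P$. We store $\tau$, padded to a fixed length, using $O(\Lambda)$ bits per letter.

If $P$ is itself a product law, then $V_t^h$ does not depend on $h$, and we can store one word per stage. Having encoded an approximation $\hat V_{t+1}$, with $\hat V_{T+1}=0$, use the one-level dictionary $\pi=P_t^0$, $g_0(\xi)=\Phi_{t,\xi}(\hat V_{t+1})$, $\varrho_0=1$. The decoder can reconstruct this dictionary. The function $\mathbb E_Pg_0(\xi_t)$ has energy at most $\kappa$, so a word of length at most $3\cdot4^m\kappa$ describes it within $\varepsilon'$. Call the result $\hat V_t$. The errors accumulate as before.

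We have proved the following.

**Theorem 2.** *Let $0<\varepsilon\le\sigma/2$, $DL\ge\sigma$ and $\kappa\ge\varepsilon^2/\sigma^2$. For every model satisfying* (B1)*, the class of all laws satisfying* (B2)–(B4) *has an $\varepsilon$-summary of length at most*

$$C_T\,\frac{\kappa\sigma^2}{\varepsilon^2}\left[n\log\frac{DL}\varepsilon\right]^{T-1}\log^{T-2}\frac\sigma\varepsilon. \tag{11}$$

*For the stagewise independent laws in this class, $C_T\kappa\sigma^2\varepsilon^{-2}n\log(DL/\varepsilon)$ bits suffice.*

## 4. Lower estimates

We store an array with $T-1$ indices in the conditional law of $\xi_T$. At each earlier stage, the decision asserts the contents of one line of the array. The data select a random entry of this line, and the next decision must support that entry by asserting a line in a new direction. The final cost checks a single entry.

This is the sum-check protocol [8], in the form for tensor codes given by Meir [9]. Raz [11] combined an interactive prover with a small sample from an encoded table in order to read arbitrary entries. Here the decisions must range over convex sets, so we use polyhedral relaxations of codes, as in linear programming decoding [3].

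Let $\mathbb F$ be the field with $q$ elements, and let $C\subset\mathbb F^N$ be a linear code of dimension $k$. Choose a set $I$ of $k$ positions on which the codewords take all values in $\mathbb F^I$. Let $\Delta$ be the simplex of probability vectors on $\mathbb F$. For $c\in C$, let $\bar c\in\Delta^N$ have as its $j$th component the unit mass at $c(j)$.

A polytope $Y\subset\Delta^N$ containing every $\bar c$ will be called *$\delta$-sound*, where $0<\delta\le1$, if

$$\frac1N\sum_{j=1}^N\big[1-y_j(c(j))\big]\ge\delta\big[1-y_i(c(i))\big] \tag{12}$$

for all $y\in Y$, all $c\in C$ and all positions $i$. If distinct codewords differ in at least $\delta N$ positions, then $\operatorname{conv}\{\bar c:c\in C\}$ is $\delta$-sound, because (12) is affine in $y$ and holds at the vertices.

Let $J$ be a power of two, and let $u$ range over $\{0,1\}^{\log_2J}$. For each $u$ take an array $W_u:\{1,\dots,N\}^{T-1}\to\mathbb F$ whose axis-parallel lines all belong to $C$. Its values on $I^{T-1}$ are arbitrary and determine the rest, as one sees by encoding along each axis in turn. Thus there are $q^{Jk^{T-1}}$ collections $W=(W_u)$.

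*The data.* Let $r_1,\dots,r_{T-1}$ be independent and uniform on $\{1,\dots,N\}$. Put $\xi_t=r_{t-1}$ for $t<T$. The last datum $\xi_T$ reveals $r_{T-1}$ and symbols $\zeta_u\in\mathbb F$. We require, for some $\eta\in(0,1]$, that

$$\mathbb P(\zeta_u=b\mid r_1,\dots,r_{T-1})=\eta\,\mathbf 1\{b=W_u(r_1,\dots,r_{T-1})\}+\frac{1-\eta}q. \tag{13}$$

The joint law of the $\zeta_u$ will be specified later.

*The model.* At every stage the decision is $x=(a,p,y)$, with $p\in\Delta$, $y\in Y$ and $a=(a^1,\dots,a^{T-1})$. Here $a^1\in[0,1]^{\log_2J}$, and $a^t\in[0,1]^I$ for $t\ge2$. All $X_t$ equal this product polytope. Define

$$\mathcal X_t((a,p,y),\xi_t):=\{(a,\,y_{r_{t-1}},\,y'):y'\in Y\},$$

$$F_t(a,p,y):=\max_{i\in I,\ b\in\mathbb F}\big[y_i(b)-p(b)+a_i^t-1\big]_+,\qquad2\le t<T,$$

$$F_T((a,p,y),\xi_T):=\max_u\big[1-p(\zeta_u)-\|a^1-u\|_1\big]_+.$$

Since $\|a^1-u\|_1$ is affine on the cube, the costs are convex and piecewise linear. The model does not depend on $W$.

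For every $p$ there is a $y\in Y$ with $y_i=p$ for all $i\in I$: take a mixture of the codewords that are constant on $I$. Such a choice makes $F_t=0$ for $t<T$. Therefore $0\le Q_t\le1$.

The admissible choices of the future components $y$ do not depend on the current state. For fixed choices, the total future cost is $1$-Lipschitz in that state with respect to the $\ell_1$ norm. The same is then true of $Q_t$. If the decision has at most $n$ coordinates, conditions (B1)–(B3) hold with $\sigma=1$ and $D=L=\sqrt n$.

Write $f_W$ for the first-stage function. Fix $u$ and $i_2,\dots,i_{T-1}\in I$, and let $a^*=(u,e_{i_2},\dots,e_{i_{T-1}})$, where the $e_i$ are unit vectors. For $1\le t<T$, the codeword

$$c^t(j):=W_u(r_1,\dots,r_{t-1},j,i_{t+1},\dots,i_{T-1})$$

is determined by the history available at stage $t$. Consecutive codewords satisfy $c^{t-1}(r_{t-1})=c^t(i_t)$.

Take any feasible policy $x_t=(a^*,p^t,y^t)$, and put $Z_t:=1-y^t_{r_t}(c^t(r_t))$. For $2\le t<T$, the term $i=i_t$, $b=c^t(i_t)$ in $F_t$ gives

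$$Z_{t-1}\le F_t+1-y^t_{i_t}(c^t(i_t)).$$

Since $r_t$ is uniform given the past, (12) yields

$$\mathbb EZ_{t-1}\le\mathbb EF_t+\delta^{-1}\mathbb EZ_t,\qquad
\delta\max_{i\in I}\big[1-y_i^1(c^1(i))\big]\le\mathbb EZ_1. \tag{14}$$

By (13), $\mathbb EF_T=\gamma+\eta\,\mathbb EZ_{T-1}$, where $\gamma:=(1-\eta)(1-1/q)$. Iterating the first inequality in (14), we obtain

$$\eta\delta^{T-2}\,\mathbb EZ_1\le\sum_{t=2}^{T-1}\eta\delta^{T-t}\,\mathbb EF_t+\eta\,\mathbb EZ_{T-1}\le\sum_{t=2}^T\mathbb EF_t-\gamma.$$

On the other hand, the policy $y^t=\bar c^{\,t}$ has no cost before stage $T$ and has $Z_{T-1}=0$. Consequently,

$$f_W(a^*,p,y)\ge\gamma+\eta\delta^{T-1}\max_{i\in I}\big[1-y_i(c^1(i))\big],\qquad f_W(a^*,p,\bar c^{\,1})=\gamma. \tag{15}$$

Suppose now that $2\varepsilon<\eta\delta^{T-1}$. Two different collections $W,W'$ differ at some entry with indices in $I^{T-1}$. By (15), $\|f_W-f_{W'}\|_\infty>2\varepsilon$, so an $\varepsilon$-summary must assign them different strings.

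The same holds for solution summaries. Take $F_1(x)=\|a-a^*\|_1$, which up to a constant is linear with coefficients in $\{-1,0,1\}$. The Lipschitz property gives $F_1(x)+f_W(x)\ge f_W(a^*,p,y)$. By (15), the optimal value is $\gamma$, and every $\varepsilon$-optimal solution has $y_i(c^1(i))>1/2$ for all $i\in I$. It thus reveals $c^1$, and varying $a^*$ reveals $W$. For both kinds of summary we conclude that

$$B\ge Jk^{T-1}\log_2q\qquad\text{whenever }2\varepsilon<\eta\delta^{T-1}. \tag{16}$$

We first apply this with $q=2$, identifying the two symbols with $\pm1$. There is a binary linear code of dimension $k$, length $N=8k$ and minimum distance at least $N/4$. Indeed, under a random generator matrix, each of the fewer than $2^k$ nonzero messages receives weight below $N/4$ with probability at most $e^{-k}$. Let $Y$ be the convex hull of the points $\bar c$, so that $\delta=1/4$.

Put $\eta:=3\cdot4^{T-1}\varepsilon$, and assume that $6\eta^2\le\min\{1,\kappa\}$. Let $J$ be the largest power of two with $3J\eta^2\le\kappa$. Let $M$ be the largest power of two with $M\le J$ and $3M\eta^2\le1$. Then

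$$M\ge2,\qquad J>\kappa/(6\eta^2),\qquad J/M\le\max\{1,2\kappa\}.$$

Divide the indices $u$ into groups of size $M$. Draw $\chi$ as in Example 1, independently of $r=(r_1,\dots,r_{T-1})$. For each group $G$, draw a sign $z_G$ with conditional mean $\beta_w(\chi)$, where $w=(W_u(r))_{u\in G}$. These signs are independent given $(r,\chi)$. Set

$$\xi_T:=(r_{T-1},\chi,(z_G)_G),\qquad(\zeta_u)_{u\in G}:=z_G\chi.$$

Then (3) gives (13).

Let $P^0$ be the law under which the $z_G$ are unbiased and independent of everything else. A sign of mean $\beta$ has relative entropy at most $\beta^2$ with respect to an unbiased sign. Hence

$$K(P\|P^0)\le(J/M)\cdot3M\eta^2\le\kappa.$$

A scenario can be written with $O(T\log N+\log M+J/M)$ bits.

The decision has $\log_2J+(T+14)k+2$ coordinates. If $n\ge\max\{2\log_2J,\,2T+32\}$, we may take $k=\lfloor n/(2T+32)\rfloor$ and pad with zeros. Then (16) gives $B\ge c_T\kappa\varepsilon^{-2}n^{T-1}$.

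If convexity is not required, restrict the decisions to their 0–1 points. The policies used to prove $Q_t\le1$ and the equality in (15) remain available, so (16) still holds for $\varepsilon$-summaries. For $DL\ge4$, a volume comparison shows that a ball of diameter $D$ in $\mathbb R^n$ contains at least $(DL/2)^n$ points at mutual distances at least $1/L$. Carry out the construction in dimension $\lfloor n\log_2(DL/2)\rfloor$, and relabel its decisions by such points. Every function from these points to $[0,1]$ is $L$-Lipschitz.

Multiplying all costs by $\sigma$, and correspondingly $F_1$, we arrive at the following result. For solution summaries, the first-stage coefficients are measured in units of $\sigma$.

**Theorem 3.** *For every $T\ge2$ there are $c_T>0$ and $C_T\ge3$ such that the following holds whenever*

$$0<\varepsilon\le c_T\sigma,\qquad\kappa\sigma^2/\varepsilon^2\ge C_T,\qquad n\ge C_T\log(\kappa\sigma^2/\varepsilon^2).$$

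(i) *There are a convex piecewise linear model and a class of laws satisfying* (B1)–(B4)*, with $D=\sqrt n$ and $L=\sigma\sqrt n$, for which every $\varepsilon$-summary and every $\varepsilon$-solution summary has length at least*

$$c_T\,\kappa\sigma^2\varepsilon^{-2}\,n^{T-1}.$$

*The data $\xi_2,\dots,\xi_{T-1}$ are independent, and a scenario occupies $O(\kappa+T\log(n\sigma/\varepsilon))$ bits.*

(ii) *For any $D,L$ with $DL\ge4\sigma$, there are a model with finite decision sets and a class of laws satisfying* (B1)–(B4) *for which every $\varepsilon$-summary has length at least*

$$c_T\,\kappa\sigma^2\varepsilon^{-2}\,[n\log(DL/\sigma)]^{T-1}.$$

The polytope in part (i) may have exponentially many facets. To obtain linear programs with small stages, we change the code. From now on $J=1$, $\eta=1$ and $\xi_T=(r_{T-1},\zeta)$ with $\zeta=W(r)$. For uniform $P^0$, condition (B4) holds with $\kappa=\log q$.

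Let $C_0$ consist of the evaluations on $\mathbb F$ of polynomials of degree less than $k_0$, where $2\le k_0\le q$. Its relative distance is $\delta_0=1-(k_0-1)/q$. Let $C$ consist of the arrays on $\mathbb F^d$ whose axis-parallel lines lie in $C_0$. Then $N=q^d$ and $k=k_0^d$.

Let $Y$ consist of those $y$ whose restriction to each axis-parallel line lies in $\operatorname{conv}\{\bar c:c\in C_0\}$. For $c\in C$ and $y\in Y$, the average of $1-y_j(c(j))$ over any such line is at least $\delta_0$ times its value at any point of that line. Averaging successively in the $d$ directions shows that $Y$ is $\delta_0^d$-sound.

Describe $Y$ by one nonnegative weight for each line and each element of $C_0$. Write the constraint $p=y_{r_{t-1}}$, where $y$ belongs to the preceding decision, as

$$|p(b)-y_j(b)|\le\mathbf 1\{j\ne r_{t-1}\}\qquad\text{for all }j,b.$$

Represent each cost by an epigraph variable, using $F_T=\max_b\,[\mathbf 1\{b=\zeta\}-p(b)]$ at the last stage. Each stage is now a linear program with coefficients in $\{-1,0,1\}$, in which only the right-hand side is random. Its *size*, meaning the total number of variables, constraints and nonzero coefficients, is $O(dq^{d+k_0}+Tq^d)$.

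Two choices of parameters are of interest. First, take $d=1$, $k_0=2$, and a power of two $q$ between $2T$ and $4T$. The size is $O(T^3)$, while $k=2$ and $\delta^{T-1}\ge1/2$.

Second, fix $T$ and $\theta>0$. Choose a power of two $q\ge4$ with $\log_2q\ge2T/\theta$, and let $k_0=q/2$. Given a large $s$, take the largest $d$ for which the size bound is at most $s$. Then $q^d\le s$ and $q^d=s^{1-o(1)}$, and $2^{d(T-1)}\le s^{\theta/2}$. For large $s$ it follows that $\delta^{T-1}>2s^{-\theta}$ and $k^{T-1}\ge s^{T-1-\theta}$.

Inserting these choices in (16) proves the first two parts of the next theorem. The third is proved in the Appendix.

**Theorem 4.** *There are classes of $T$-stage stochastic linear programs with fixed matrices, dependent random right-hand sides, relatively complete recourse, and cost-to-go functions that take values in $[0,1]$ and are $1$-Lipschitz in the $\ell_1$ norm, with the following properties.*

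(i) *For every $T\ge2$ there is such a class with stages of size $O(T^3)$ for which, when $\varepsilon<1/4$, every $\varepsilon$-summary and every $\varepsilon$-solution summary has at least $2^{T-1}$ bits.*

(ii) *For fixed $T\ge2$ and $\theta>0$, and all large $s$, there is such a class with stages of size at most $s$ and at most $s^{T-1}$ scenarios per program, for which both kinds of summary need at least $s^{T-1-\theta}$ bits at accuracy $\varepsilon=s^{-\theta}$.*

(iii) *For all large $T$, some program of the class in* (i) *has the following property. If $\mathcal K$ is a polyhedron and $\phi(x)=\min\{v:(x,v,w)\in\mathcal K\}$ satisfies $|\phi-f_P|<1/4$ on $X_1$, then every description of $\mathcal K$ has at least $c\,2^{T/3}$ inequalities. Here $c>0$ is an absolute constant. Arbitrary real coefficients, auxiliary variables $w$ and equations are allowed.*

## 5. Discussion

Suppose that $\Xi_2\times\dots\times\Xi_T$ has at most $2^b$ elements, where $b\ge1$. A tree with the number (4) of scenarios takes about $b(\sigma^2H/\varepsilon^2)^{T-1}$ bits to list. Theorem 2 applies with uniform $P^0$ and $\kappa=b$. It keeps the factor $H$ at each stage, and replaces all but one of the factors $\sigma^2/\varepsilon^2$ by $\log(\sigma/\varepsilon)$.

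Theorem 3 shows that little more is possible. If $DL/\sigma\ge\sigma/\varepsilon$, its second part differs from (11) only by a factor $C_T\log^{T-2}(\sigma/\varepsilon)$. For fixed relative accuracy the two bounds then agree up to a constant. In particular, even the logarithm in (2) must be paid at every stage. We do not know whether the remaining power of $\log(\sigma/\varepsilon)$ is necessary.

Between-stages independence is adopted in [15] as a simplification, and it permits the same sample to be used at all nodes of a stage. Our results show how much this is worth: with independence the description length is nearly linear in $n$, and without it the exponent is $T-1$.

The transition is abrupt. Let $\sigma=1$, and define $V_t^0=\sum_\xi P_t^0(\xi)\Phi_{t,\xi}(V_{t+1}^0)$ with $V^0_{T+1}=0$. By (9) and Pinsker's inequality,

$$\mathbb E\|V_t^h-V_t^0\|_\infty\le\varepsilon'+\sqrt{2\kappa}+\mathbb E\|V_{t+1}^{h\xi}-V_{t+1}^0\|_\infty.$$

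So no bits at all are needed when $\kappa\le\varepsilon^2/(8T^2)$. At $\kappa=C_T\varepsilon^2$, Theorem 3 already requires $c_Tn^{T-1}$ bits.

These statements concern storage. The summary of Theorem 2 is not a scenario tree, and we make no claim that it can be computed or evaluated efficiently. That theorem also uses boundedness, which is stronger than the tail conditions of [15]. The lower bounds satisfy those tail conditions conditionally on the history, and need no complexity-theoretic hypothesis. Their distributions necessarily have long descriptions, however, so they do not give running-time bounds for succinctly specified problems.

## 6. Appendix

**Proof of Theorem 1.** For a word $\tau$, define distributions $\pi_j^\tau$ on $\Omega$ by

$$\pi_j^\tau(\omega)\ \propto\ \pi(\omega)\exp\Big\{\sum_{(x,\alpha)\in\tau}\frac{\alpha\,g_j(\omega)(x)}{\ell\varrho_j^2}\Big\},$$

where letters are counted with multiplicity. Put $\psi(\tau):=\sum_j\mathbb E_{\pi_j^\tau}g_j$.

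Let the distributions $\mu_j$ represent $u$, and consider

$$\Psi(\tau):=\sum_j\varrho_j^2K(\mu_j\|\pi_j^\tau).$$

This quantity is nonnegative, and it is at most $\mathcal E$ for the empty word.

Append a letter $(x,\alpha)$ to $\tau$, and write $\theta_j=\alpha/(\ell\varrho_j^2)$. The $j$th relative entropy changes by

$$-\theta_j\mathbb E_{\mu_j}g_j(\cdot)(x)+\log\mathbb E_{\pi_j^\tau}\exp\{\theta_jg_j(\cdot)(x)\}.$$

By (6), the change in $\Psi$ is therefore at most

$$-\frac\alpha\ell\big[u(x)-\psi(\tau)(x)\big]+\frac{\alpha^2}{2\ell}. \tag{17}$$

Build $\tau$ in phases $i=0,\dots,m$. In phase $i$, as long as some $x$ has $|u(x)-\psi(\tau)(x)|>2^{-i}$, append $(x,\alpha)$, where $|\alpha|=2^{-i}$ and $\alpha$ has the sign of this difference. By (17), each step lowers $\Psi$ by at least $\alpha^2/(2\ell)$. Hence every phase ends, and the letters of the final word satisfy $\sum\alpha^2\le2\ell\mathcal E$.

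The word at the end of phase $i$ is $\tau_i$, which proves the first part of (8). For the second,

$$\sum_{i=0}^m4^{-i}|\tau_i|=\sum_{(x,\alpha)\in\tau}\ \sum_{i\le m:\ 2^{-i}\le|\alpha|}4^{-i}\le\frac43\sum_{(x,\alpha)\in\tau}\alpha^2\le3\ell\mathcal E.\qquad\square$$

**Proof of Theorem 4(iii).** We count formulations, following the approach of [13] and its version over the reals [6]. We use Warren's bound in the form given in [4]: $M\ge\nu$ real polynomials of degree at most $R$ in $\nu$ variables have at most $(8eRM/\nu)^\nu$ sign vectors in $\{-,0,+\}^M$.

In the class of part (i), $\gamma=0$ and the decision has $n=O(T^2)$ coordinates. Fix $p\in\Delta$, and consider the $2^{T-2}q^2$ test points $x=(a^*,p,\bar c)$ with $c\in C$. By (15), $f_W(x)=0$ if $c=c^1$, and $f_W(x)\ge1/2$ otherwise. Thus the set of test points at which $\phi(x)\le1/4$ determines $W$.

Suppose that every $W$ admits such a function $\phi$ with at most $R-1$ inequalities. Add the inequality $v\le1/4$. The equations are solvable in $(v,w)$ for every $x\in X_1$, and their general solution is affine in $x$ and in free parameters. After eliminating them, the condition $\phi(x)\le1/4$ becomes the solvability in $z$ of a system

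$$Gz\le Ax+b$$

with $R$ rows, some of which may be zero. Only the column space of $G$ matters, so we may take $G$ to be $R\times R$. The triple $(G,A,b)$ has $\nu=R(R+n+1)$ entries.

Solvability is determined by the signs of the minors of $[\,G\ \ Ax+b\,]$. Indeed, by Farkas' lemma the system is unsolvable exactly when some extreme ray $\lambda$ of $\{\lambda\ge0:\lambda^\top G=0\}$ has $\lambda^\top(Ax+b)<0$. Such a ray is supported on a minimal dependent set of rows of $G$. Cramer's rule expresses its entries, and $\lambda^\top(Ax+b)$, as signed minors up to a common factor.

Over all test points there are at most $2^{2R+T-1}q^2$ minors. Each is a polynomial of degree at most $R$ in the entries of $(G,A,b)$. Different $W$ must give different sign vectors, and there are $q^{2^{T-1}}$ choices of $W$. Warren's bound, with zero polynomials added if necessary, now gives

$$2^{T-1}\le O\big(R(R+n)(R+T)\big)\le O\big((R+T^2)^3\big).$$

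For large $T$ this forces $R-1\ge c\,2^{T/3}$. $\square$
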